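# Optimal Regret for Learning to Route in Congested Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of Gollapudi, Kollias, Maheshwari and Wu (2023), in which a platform routes a changing population of travelers and learns affine edge costs from their reports. The platform's objective places weight $\xi$ on social cost and weight $1-\xi$ on the equilibrium potential. Their regret bound is $\tilde O(|E|\sqrt T)$ for every $\xi$. We determine the minimax regret jointly in $\xi$, the horizon $T$, the number of edges $|E|$, the capacities and the slopes, up to logarithmic factors and an additive term polylogarithmic in $T$. For divisible traffic, equilibrium routing has regret $\tilde\Theta(|E|T^{1/3})$, while any positive weight on social cost forces order $\sqrt T$. For indivisible travelers, we obtain the optimal coefficient of $\sqrt T$ under a rounding condition, and show that regret can be linear when the condition fails. Finally, the rate $T^{1/3}$ does not require affine costs. It holds for all bounded, possibly discontinuous costs whose slopes are bounded away from zero, even under adversarial demand.

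**Keywords:** Online learning, Congestion games, Wardrop equilibrium, Minimax regret

## 1. Introduction

A navigation platform measures a road only by sending travelers along it, and only at the load that it creates there. Different objectives need different information. An equilibrium is certified by travel times at the current loads, whereas a social optimum also depends on how those times respond to a change in load. *How does the cost of learning depend on the platform's objective?*

Gollapudi et al. (2023), henceforth GKMW, consider edge costs $\ell_e(w)=\theta_{e,0}+\theta_{e,1}w$ with $\theta_{e,1}>0$, capacities $d_e\le\bar d$, and at least $\underline N$ travelers per step. The leading term of their Theorem 6 is of order
$$|E|\,K\,\Xi\,\bar d^{3/4}\sqrt T\log(T\bar d),\qquad K=\max_e d_e\ell_e(d_e),\quad \Xi=1-\xi+\xi/\underline N. \tag{1}$$
We know of no later improvement for this model.

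Let $\iota=0$ for divisible traffic and $\iota=1$ for indivisible travelers, and define
$$F(d,\mu)=\min\left\{\sqrt{dT},\ \iota\sqrt T+(T/\mu)^{1/3}\right\}.$$
Up to logarithmic factors, we replace (1) by
$$\sum_{e\in E}\left(\frac{\xi}{\underline N}\sqrt{d_eT}+(1-\xi)F(d_e,\theta_{e,1})\right) \tag{2}$$
(Theorem 8), and we prove a matching lower bound (Theorem 10). For every $\xi$, this removes a factor $K\bar d^{1/4}$ from the leading term. For equilibrium routing, it removes the capacities from that term, and for divisible traffic it lowers the exponent of $T$ from $1/2$ to $1/3$. A second algorithm attains the divisible equilibrium rate with no parametric model of the costs (Theorem 9).

Like GKMW, we build on stochastic linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). The upper bound for $\xi=1$ is a standard application of optimism, close to the semi-bandit analyses of Kveton et al. (2015) and Takemura et al. (2021). The other upper bounds depart from that literature in three respects.

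(i) The potential depends on costs at loads that may never be observed, so its value need not be learnable. We compare the chosen flow with the point halfway to the optimum. This involves only cost errors near the observed load, and it brings in the curvature of the objective.

(ii) We move the exploration bonus of the potential toward small loads. It then attracts traffic to neglected edges without distorting marginal costs at an edge's usual load.

(iii) For general monotone costs, we price each edge so that the largest plausible losses from overuse and underuse are equal. A reflection argument bounds both losses using the data near the chosen load.

Our proofs do not rely on those of GKMW, one step of which needs repair. In their notation, the proof of their Lemma 4 uses $\nu_e^t\ge\lambda_et$, which does not follow from their (7a). An edge of capacity one that has carried unit load $n$ times has $\upsilon_e^t=n+2$, whereas the lemma asserts $\upsilon_e^t\le6$. Moreover, Proposition 2 shows that for indivisible travelers and $\xi<1$, no algorithm achieves (1) on every network.

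More broadly, equilibrium learning from noisy costs has been studied for a fixed population by Vu et al. (2022), Cui et al. (2022) and Michou et al. (2026). In our setting, the feasible set and the benchmark can change arbitrarily at every step. Fontaine et al. (2020) obtain fast rates for separable objectives on a fixed simplex, with gradient noise that does not grow as an allocation shrinks. Here a lightly used edge yields little information, as in the allocation model of Chen and Li (2023).

We borrow multiscale confidence bands for monotone functions from Dümbgen (2003). The exponent $1/3$ also occurs in online isotonic regression (Kotłowski et al., 2016), a prediction problem with squared loss. Our lower bound for the social cost adapts the uninformative price of Broder and Rusmevichientong (2012).

## 2. The Model

Each edge $e\in E$ has an integer capacity $d_e\ge1$. Each origin-destination (o-d) pair $i$ has a route set $\mathcal R_i$, and routes have at most $L$ edges. In step $t\in[T]$, the platform sees demands $N_i^t$ with total $N^t\ge\underline N\ge1$. The demands may depend arbitrarily on the past. The platform chooses route flows $q_P\ge0$ such that
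$$\sum_{P\in\mathcal R_i}q_P=N_i^t\quad\forall i,\qquad w_e:=\sum_{P\ni e}q_P\le d_e\quad\forall e.$$
Let $W^t$ be the set of feasible load vectors $w$, assumed nonempty.

GKMW optimize over real flows and refer to the Beckmann equilibrium, but write the potential as a sum over whole travelers. We treat both versions.

- **Divisible traffic** ($\iota=0$). Flows are real, and $\nu$ is Lebesgue measure.
- **Indivisible travelers** ($\iota=1$). Flows are integers, and $\nu$ is counting measure on the integers.

A load on $e$ is *admissible* if it lies in $[0,d_e]$ and, when $\iota=1$, is an integer.

Unless stated otherwise, $\ell_e(w)=\theta_{e,0}+\theta_{e,1}w$ with unknown positive coefficients. The platform knows a bound $B_e\ge\ell_e(d_e)$. If $w_e^t>0$, it observes the average reported time
$$c_e^t=\ell_e(w_e^t)+\epsilon_e^t/\sqrt{w_e^t}.$$
The noise $\epsilon_e^t$ is centered and $1$-sub-Gaussian given the past, the current demands and $w^t$. For integer loads, the average of the $w_e^t$ independent reports in GKMW has this form. Unused edges give no data.

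The three routing objectives are as follows.

1. **Socially optimal routing** minimizes $C^t(w)=\frac1{N^t}\sum_e w_e\ell_e(w_e)$.
2. **Equilibrium routing** minimizes $\Phi(w)=\sum_e\int_{(0,w_e]}\ell_e\,d\nu$. This is the Beckmann potential if $\iota=0$ and the Rosenthal potential if $\iota=1$.
3. **Combined routing** minimizes $\Psi^t=\xi C^t+(1-\xi)\Phi$ for a given $\xi\in[0,1]$.

The regret is
$$R(\xi)=\sum_{t=1}^T\Big(\Psi^t(w^t)-\min_{u\in W^t}\Psi^t(u)\Big).$$
Write $a_t=\xi/N^t$ and $b=1-\xi$. Then $\Psi^t(w)=\sum_e\psi_e^t(w_e)$, where
$$\psi_e^t(w)=(a_t+b)\theta_{e,0}w+\tfrac12\theta_{e,1}\left((2a_t+b)w^2+b\iota w\right). \tag{3}$$

We call $W^t$ *halvable* if for all $w,u\in W^t$ there are $v,v'\in W^t$ with $v+v'=w+u$ and $\|v-v'\|_\infty\le\iota$.

**Lemma 1** *If $\iota=0$, then $W^t$ is halvable on every network. If $\iota=1$, it is halvable on acyclic networks in which all o-d pairs share an origin (or all share a destination) and every o-d path is a route. The same holds for disjoint unions of such networks.*

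Some condition is needed for indivisible travelers.

**Proposition 2** *Let $\iota=1$ and $\xi<1$. There is an acyclic network with two travelers, together with two choices of affine costs, on which every algorithm has $R(\xi)\ge(1-\xi)T/4$ with probability at least $1/2$ under one of the choices.*

The proposition and all lemmas are proved in Appendix A. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. For $\delta\in(0,1)$, set
$$\Lambda=\ln\Big(4|E|T\big(1+\max_eB_e^2d_e\big)/\delta\Big),\qquad\beta=3\sqrt\Lambda.$$

## 3. Algorithms and Computation

All estimates are formed separately for each edge $e$ from the data collected before step $t$. We omit both indices when they are clear.

**Affine costs.** Give each past observation $(w^s,c^s)$ weight $w^s$. Add two artificial observations $(0,0)$ and $(d,0)$, each of weight $B^{-2}$. Let $n$ be the total weight, $\bar w$ the weighted mean load, and $S$ the weighted sum of squared deviations of the loads from $\bar w$. Let $\hat\ell(y)=\hat\theta_0+\hat\theta_1y$ be the weighted least squares line, and put
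$$\rho_0=\beta/\sqrt n,\qquad\rho_1=\beta/\sqrt S,\qquad r(y)=2\rho_0+2\rho_1|y-\bar w|.$$
We use a rectangular confidence set, as GKMW do, but its coordinates are the slope and the cost at $\bar w$.

**Lemma 3** *With probability at least $1-\delta$, for all edges and steps, $|\hat\ell(\bar w)-\ell(\bar w)|\le\rho_0$ and $|\hat\theta_1-\theta_1|\le\rho_1$.*

**Lemma 4** *For each edge, the steps can be divided into regular and irregular ones so that*
$$\sum_{t\text{ regular}}w^t\,r^t(w^t)^2\le Q:=288\Lambda^2,\qquad\sum_{t\text{ irregular}}w^t\,r^t(w^t)\le36\Lambda^{3/2}Bd.$$

Define a nondecreasing line $f$ and a nonincreasing bonus $h$ on $[0,\infty)$ by
$$f(y)=\hat\ell(\bar w)-\rho_0+(\hat\theta_1-\rho_1)_+(y-\bar w),\qquad h(y)=2\rho_1(\bar w-y)_+.$$
The surrogate objective of the edge is
$$\tilde\psi(w)=a_t\,w\big(f(w)-h(w)\big)+b\left(\int_{(0,w]}f\,d\nu-\int_{(0,2w]}h\,d\nu\right). \tag{4}$$
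The upper limit $2w$ is what moves the bonus toward small loads. With $g=\ell-f$, the error is $\psi-\tilde\psi=a_tZ+bD$, where
$$Z(w)=w\big(g(w)+h(w)\big),\qquad D(w)=\int_{(0,w]}g\,d\nu+\int_{(0,2w]}h\,d\nu.$$
The error $D$ may remain large forever. The next lemma controls the increments that we need.

**Lemma 5** *On the event of Lemma 3, every admissible $w$ satisfies $0\le Z(w)\le w\,r(w)$. If $v$ is also admissible and $2v\ge w-\iota$, then*
$$D(w)-D(v)\le3r(w)\min\{w,|w-v|\}.$$

> **Algorithm 1** Routing with affine costs
>
> For $t=1,\dots,T$:
> 1. Observe the demands and form $\tilde\psi_e^t$ from (4) for each edge.
> 2. Route according to $w^t\in\arg\min_{w\in W^t}\sum_e\tilde\psi_e^t(w_e)$.
> 3. Record $(w_e^t,c_e^t)$ for each used edge.

For $\xi=0$, the surrogate is convex. Step 2 is then a convex piecewise quadratic program for divisible traffic, and a convex cost flow problem in the indivisible cases of Lemma 1. For $\xi>0$, each $\tilde\psi_e^t$ has one concave kink. We assume exact minimization and make no running time claim in that case. The program of GKMW is also nonconvex when its optimistic slopes are negative.

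**Monotone costs.** Now let $\iota=\xi=0$, and let each $\ell:[0,d]\to[0,B]$ be any nondecreasing function. Let $\mathcal D$ consist of the cells $((j-1)\eta,j\eta]\subseteq(0,d]$ of lengths $\eta=d2^{-i}$, for $0\le i\le\lceil\log_2T\rceil$. There are fewer than $4T$ cells.

For $I\in\mathcal D$, let $n_I$ be the sum of the past loads that lie in $I$. Let $\hat c_I$ be the load-weighted mean of their reports, clipped to $[0,B]$, and let $\rho_I=\min\{B,\beta/\sqrt{n_I}\}$. If $n_I=0$, set $\hat c_I=0$ and $\rho_I=B$. Define the nondecreasing bands
$$\underline\ell(y)=\max\big(\{0\}\cup\{\hat c_I-\rho_I:I\subseteq[0,y]\}\big),$$
$$\overline\ell(y)=\min\big(\{B\}\cup\{\hat c_I+\rho_I:I\subseteq[y,d]\}\big).$$
Extend $\ell$ and $\underline\ell$ to $y>d$ by their values at $d$. The uncertainty within distance $x$ of a load $w$ is
$$\sigma_w(x)=\min\big(\{B\}\cup\{2\rho_I:I\subseteq[w-x,w+x]\}\big).$$

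**Lemma 6** *With probability at least $1-\delta$, for all edges and steps, $\underline\ell\le\ell\le\overline\ell$ on $[0,d]$, and for all $0\le x\le w\le d$,*
$$\underline\ell(w+x)\ge\ell(w-x)-\sigma_w(x),\qquad\overline\ell(w-x)\le\ell(w+x)+\sigma_w(x). \tag{5}$$

For a load $w$ and a price $p$, the plausible losses from overuse and underuse are bounded by
$$A^+(w,p)=\int_0^w(\overline\ell(y)-p)_+\,dy,\qquad A^-(w,p)=\int_w^d(p-\underline\ell(y))_+\,dy.$$
The difference $A^--A^+$ is continuous and is nonincreasing in $w$. It is nonpositive at $p=0$ and nonnegative at $p=B$. Hence the *balanced price*
$$\pi(w)=\max\{p\in[0,B]:A^-(w,p)\le A^+(w,p)\}$$
is nondecreasing in $w$. By continuity, $A^+(w,p)=A^-(w,p)$ when $p$ is $\pi(w)$ or a one-sided limit of $\pi$ at $w$.

**Lemma 7** *Suppose that $\ell(y+x)-\ell(y)\ge\mu x^k$ whenever $0\le y\le y+x\le d$, where $\mu\ge0$ and $k\ge1$. On the event of Lemma 6, if $A^+(w,p)=A^-(w,p)$, then*
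$$G(w,p):=\int_0^w(\ell(y)-p)_+\,dy+\int_w^d(p-\ell(y))_+\,dy\ \le\ \int_0^w\big(2\sigma_w(x)-\mu x^k\big)_+\,dx.$$

> **Algorithm 2** Equilibrium routing with monotone costs
>
> For $t=1,\dots,T$:
> 1. Observe the demands and form the balanced price $\pi_e^t$ for each edge.
> 2. Route according to $w^t\in\arg\min_{w\in W^t}\sum_e\int_0^{w_e}\pi_e^t(y)\,dy$.
> 3. Record $(w_e^t,c_e^t)$ for each used edge.

Step 2 is a convex program. Neither algorithm needs a lower bound on the slopes.

## 4. Regret Analysis

**Theorem 8** *Suppose that every $W^t$ is halvable, or that $\xi=1$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(\xi)=O\left(\xi\Lambda\min\left\{\sum_e\frac{\sqrt{d_eT}}{\underline N},\sqrt{\frac{|E|LT}{\underline N}}\right\}+(1-\xi)\Lambda\sum_eF\Big(d_e,\frac{\theta_{e,1}}\Lambda\Big)+\Xi\Lambda^{3/2}\sum_eB_ed_e\right).$$

The choice $\delta=|E|/T$ gives the confidence level of GKMW. The first two terms are always $O(\Lambda\Xi|E|\sqrt{\bar dT})$. Outside logarithms, the cost scale that multiplies $\sqrt T$ in (1) appears only in the last term. For divisible traffic on any network, the theorem gives
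$$R(0)=\tilde O\Big(\sum_e(T/\theta_{e,1})^{1/3}+\sum_eB_ed_e\Big).$$

*Proof of Theorem 8.* Assume the event of Lemma 3. Fix a step, and write $w=w^t$ and $r_e=r_e^t(w_e)$. Let $u$ minimize $\Psi=\Psi^t$ over $W^t$, and put $z_e=|w_e-u_e|$. We first show that
$$\Psi(w)-\Psi(u)\le\sum_e\big(2a_tw_er_e+b\,\Gamma_e\big),\qquad\Gamma_e=3r_e\min\{2w_e,z_e\}-\frac{\theta_{e,1}}4(z_e-\iota)_+^2. \tag{6}$$

If $\xi=1$, the optimality of $w$ for the surrogate gives $\Psi(w)-\Psi(u)\le a_t\sum_e(Z_e(w_e)-Z_e(u_e))$. Lemma 5 then yields (6).

Otherwise, take $v,v'$ from the definition of halvability and write
$$\Psi(w)-\Psi(u)=\big[2\Psi(w)-\Psi(v)-\Psi(v')\big]-\big[\Psi(w)+\Psi(u)-\Psi(v)-\Psi(v')\big].$$
Both $v_e$ and $v'_e$ lie between $w_e$ and $u_e$, so $|w_e-v_e|+|w_e-v'_e|=z_e$. Both are at least $(w_e-\iota)/2$.

Since $w$ minimizes the surrogate, the first bracket is at most the same expression with $\Psi$ replaced by the error $\sum_e(a_tZ_e+bD_e)$. By Lemma 5, it is therefore at most
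$$\sum_e\big(2a_tw_er_e+3b\,r_e\min\{2w_e,z_e\}\big).$$
By (3), the second bracket equals
$$\sum_e\frac{(2a_t+b)\theta_{e,1}}4\big(z_e^2-(v_e-v'_e)^2\big).$$
As $|v_e-v'_e|\le\min\{\iota,z_e\}$, this is at least $\frac b4\sum_e\theta_{e,1}(z_e-\iota)_+^2$. This proves (6).

We now sum (6) over the steps. Maximizing over $z_e$ gives
$$\Gamma_e\le\min\{6w_er_e,\ 3\iota r_e+9r_e^2/\theta_{e,1}\}. \tag{7}$$
By Lemma 4 and the first bound in (7), the irregular steps of edge $e$ contribute $O(\Xi\Lambda^{3/2}B_ed_e)$.

Over regular steps, the Cauchy–Schwarz inequality bounds the total of the terms $2a_tw_er_e$ by
$$2\sqrt Q\sum_e\Big(\sum_ta_t^2w_e^t\Big)^{1/2}\le2\xi\sqrt Q\min\left\{\sum_e\frac{\sqrt{d_eT}}{\underline N},\sqrt{\frac{|E|LT}{\underline N}}\right\}.$$
The first alternative uses $w_e^t\le d_e$. The second uses Cauchy–Schwarz over edges and $\sum_ew_e^t\le LN^t$.

It remains to sum $\Gamma$ over the regular steps of one edge. Put $s=wr^2$ and
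$$y=\min\Big\{d,\ \iota+\big(Q/(\theta_1^2T)\big)^{1/3}\Big\}\ge\iota.$$
If $w\le y$, the first bound in (7) gives $\Gamma\le6\sqrt{ys}$. If $w>y$, then $r^2\le s/y$, and the second bound gives $\Gamma\le3\sqrt{ys}+9s/(\theta_1y)$. This case occurs only if $y<d$, and then $Q/(\theta_1y)\le\sqrt{QyT}$.

The values of $s$ sum to at most $Q$ over regular steps. Hence
$$\sum_{t\text{ regular}}\Gamma^t\le15\sqrt{QyT}=O\big(\Lambda F(d,\theta_1/\Lambda)\big).$$
Adding the three contributions completes the proof. □

The equilibrium rate persists when the costs have no parametric form.

**Theorem 9** *Let $\iota=\xi=0$. Suppose that each $\ell_e:[0,d_e]\to[0,B_e]$ satisfies $\ell_e(y+x)-\ell_e(y)\ge\mu_ex^{k_e}$ for $0\le y\le y+x\le d_e$, with unknown $\mu_e\ge0$ and $k_e\ge1$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R(0)=O\left(\Lambda^2\sum_e\min\Big\{\sqrt{d_eT},\ \big(T^{k_e}/\mu_e\big)^{1/(2k_e+1)}\Big\}+\Lambda\sum_eB_ed_e\right).$$

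The case $k_e=1$ gives the affine rate $T^{1/3}$. The quartic Bureau of Public Roads costs give $T^{4/9}$. If $\mu_e=0$, the hypothesis is just monotonicity, and the minimum is $\sqrt{d_eT}$.

*Proof of Theorem 9.* Assume the event of Lemma 6. Fix a step, let $w=w^t$, and let $u$ minimize $\Phi$ over $W^t$. The set $W^t$ is convex, so the directional derivative of the surrogate at $w$ toward $u$ is nonnegative:
$$\sum_ep_e(u_e-w_e)\ge0.$$
Here $p_e$ is the limit of $\pi_e$ at $w_e$ from the side of $u_e$, or $\pi_e(w_e)$ if $u_e=w_e$. Consequently,
$$\Phi(w)-\Phi(u)\le\sum_e\int_{u_e}^{w_e}(\ell_e(y)-p_e)\,dy\le\sum_eG_e(w_e,p_e).$$
Each $p_e$ satisfies $A^+=A^-$. By Lemma 7, the total contribution of one edge is at most $\int_0^dU(x)\,dx$, where
$$U(x)=\sum_{t:\,w^t\ge x}\big(2\sigma^t(x)-\mu x^k\big)_+$$
and $\sigma^t$ denotes $\sigma_{w^t}$ at step $t$. The range $x<d/T$ contributes at most $2Bd$.

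Fix $x\in[d/T,d]$, and choose a cell length $\eta\in(x/2,x]$. Assign each step with $w^t\ge x$ to the cell $I_j=((j-1)\eta,j\eta]$ that contains $w^t$. Then $I_j\subseteq[w^t-x,w^t+x]$, and
$$w^t\ge\max\{1,j-1\}\,\eta\ge jx/4.$$
At most $2d/x$ steps are the first to be assigned to their cell, and each has $\sigma^t(x)\le B$. If $i\ge1$ earlier steps were assigned to $I_j$, then $n_{I_j}\ge ijx/4$, so $\sigma^t(x)^2\le16\beta^2/(ijx)$. Summing over $i\le T$ and $j\le2T$ shows that these later steps satisfy
$$\sum\sigma^t(x)^2\le Q'/x,\qquad Q'=288\Lambda^3.$$
Apply Cauchy–Schwarz, or alternatively the inequality $(2\sigma-\omega)_+\le\sigma^2/\omega$. This gives
$$U(x)\le\frac{4Bd}x+\min\left\{2\sqrt{\frac{Q'T}x},\ \frac{Q'}{\mu x^{k+1}}\right\}.$$

Let $y=\min\{d,(Q'/(\mu^2T))^{1/(2k+1)}\}$, with $y=d$ if $\mu=0$. The minimum integrates to at most $4\sqrt{Q'yT}$ over $(0,y]$. If $y<d$, it integrates to at most $Q'/(\mu y^k)=\sqrt{Q'yT}$ over $(y,d]$. Thus
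$$\int_0^dU(x)\,dx\le Bd(2+4\ln T)+5\sqrt{Q'yT}.$$
Since $k\ge1$, the last term is at most $5(Q')^{2/3}\min\{\sqrt{dT},(T^k/\mu)^{1/(2k+1)}\}$. Summing over edges proves the theorem. □

## 5. Lower Bounds in Parallel Networks

Fix an even $d\ge2$. Take $M$ disjoint pairs of parallel edges, all of capacity $d$. Each pair serves its own $d$ travelers in every step, so $|E|=2M$ and $\underline N=Md$. The feasible set is halvable. The noises are independent standard Gaussians.

**Theorem 10** *Fix $\iota\in\{0,1\}$, $\xi\in[0,1]$, $\mu>0$ and $T\ge1$. For every algorithm on this network, there are positive affine costs, with slopes in $[\mu,2\mu]$ and values $O(1+\mu d)$, such that*
$$\mathbb E R(\xi)=\Omega\left(|E|\Big(\frac\xi{\underline N}\sqrt{dT}+(1-\xi)F(d,\mu)\Big)\right).$$
*If $\iota=\xi=0$ and $k\ge1$, there are also costs of size $O(1+\mu d^k)$ that satisfy the hypothesis of Theorem 9 with $(\mu,k)$, such that*
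$$\mathbb E R(0)=\Omega\Big(|E|\min\big\{\sqrt{dT},(T^k/\mu)^{1/(2k+1)}\big\}\Big).$$

We use a standard testing argument. Consider two choices of costs for one pair, which agree on the second edge and differ by a function $\phi$ on the first. For $j\in\{0,1\}$, let $J_j(w)$ be the pair's objective under choice $j$ when the first edge has load $w$. Additive constants in $J_j$ are irrelevant. Put $J_j^\circ=J_j-\min J_j$, with the minimum over admissible loads.

**Lemma 11** *Suppose that $\gamma>0$ and that every admissible $w$ satisfies*
$$J_0^\circ(w)+J_1^\circ(w)\ge\gamma,\qquad\frac{w\phi(w)^2}2\le\frac{4+J_0^\circ(w)/\gamma}T. \tag{8}$$
*Then every algorithm has expected regret $\Omega(M\gamma T)$ for some assignment of the two choices to the $M$ pairs.*

*Proof of Theorem 10.* Write $a=\xi/\underline N$ and $\kappa=2a+b$, so that $\Xi=a+b\le\kappa\le2\Xi$. Under choice 0, both slopes equal $\mu$. By (3), $J_0$ is a quadratic with leading coefficient $\kappa\mu$. We can give it any linear coefficient of size $O(\Xi(1+\mu d))$ by choosing the difference of the two intercepts. Adding a common constant of size $O(1+\mu d)$ keeps all costs below positive.

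*Shifting a cost.* Let $y_0=\min\{d,(16\mu^2T)^{-1/3}\}$. Put $y=y_0$ if $\iota=0$, and $y=\max\{1,\lfloor y_0\rfloor\}$ if $\iota=1$. Set
$$\tau=2/\sqrt{yT},\qquad\phi=-\tau,\qquad\gamma=\Xi\tau y/4.$$
If $y\ge1$ then $\tau\le2$, and otherwise $\tau=8\mu y$. So we may choose the intercepts such that
$$J_0(w)=\kappa\mu w(w-\iota)+\Xi\tau w/2,\qquad J_1(w)=\kappa\mu w(w-\iota)-\Xi\tau w/2.$$
The choice of $y$ ensures $\kappa\mu(y-\iota)\le\Xi\tau/4$, so $J_1(y)\le-\gamma$. Together with $\min J_0=0$ and $J_0+J_1\ge0$, this gives the first condition in (8). The second holds because $J_0^\circ(w)/(\gamma T)\ge2w/(yT)=w\tau^2/2$. Lemma 11 yields regret
$$\Omega\big(M\Xi\sqrt{yT}\big)=\Omega\big(M\Xi F(d,\mu)\big). \tag{9}$$

*Rotating a cost.* It remains to obtain regret $\Omega(Ma\sqrt{dT})$. Set $H=ad/2+\Xi\iota$ and $\gamma=H/(8\sqrt{dT})$. Then $H\le\kappa d$ and $\gamma T\ge a\sqrt{dT}/16$.

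If $\mu^2d^3T\le1$, then $F(d,\mu)=\sqrt{dT}$, and (9) suffices. Otherwise $F(d,\mu)\ge(T/\mu)^{1/3}\ge1/(\mu d)$, so (9) also suffices if $\gamma T\le\kappa/(\mu d)$. We may therefore assume
$$\mu^2d^3T>1,\qquad\gamma T>\kappa/(\mu d). \tag{10}$$

Let $y$ be the least positive admissible load with $\kappa\mu y(y+\iota)\ge\gamma$. The first inequality in (10) gives $\gamma\le\kappa\mu d^2/8$, so $y$ exists and $y\le d/2$. Also,
$$\kappa\mu y(y-\iota)\le\gamma\le2\kappa\mu y^2.$$
Put $z=w-d/2$ and $\phi(w)=\Delta z$, where $\Delta=4\gamma/(Hy)=1/(2y\sqrt{dT})$. By (10), $\Delta^2\le\kappa\mu/(2d\gamma T)\le\mu^2$. Hence the new slope lies in $[\mu,2\mu]$.

By (3), the perturbation changes the objective by $\Delta(\kappa z(z-\iota)/2+Hz)$ plus a constant. Since $\gamma/y=O(\Xi\mu d)$, we may choose the intercepts such that
$$J_0=\kappa\mu\,z(z-\iota)-2\gamma z/y,\qquad J_1=\kappa(\mu+\Delta/2)\,z(z-\iota)+2\gamma z/y.$$
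Here $J_0+J_1\ge0$ at admissible loads, $J_1=0$ at $z=0$, and $J_0\le-\gamma$ at $z=y$. This gives the first condition in (8).

For the second, let $\zeta=|z|/y$. Since $z(z-\iota)\ge\max\{0,z^2-y|z|\}$,
$$J_0^\circ\ge J_0\ge\gamma(\zeta^2-5\zeta)/2\ge\gamma(\zeta^2-25)/4.$$
Therefore $w\phi(w)^2/2\le\zeta^2/(8T)\le(4+J_0^\circ/\gamma)/T$. Lemma 11 gives regret $\Omega(Ma\sqrt{dT})$. The larger of this bound and (9) proves the first claim.

*Growth of order $k$.* Let $\iota=\xi=0$. Under choice 0, give the two edges the costs $x\mapsto\alpha+\mu x^k$ and $x\mapsto\alpha'-\mu(d-x)^k$. Both satisfy the growth condition. Repeat the shifting construction with $y=\min\{d,(4\mu^2T)^{-1/(2k+1)}\}$ and $\alpha-\alpha'=\tau/2$. Then $\tau=O(1+\mu d^k)$, and
$$J_0(w),\,J_1(w)=\frac{2\mu w^{k+1}}{k+1}\pm\frac{\tau w}2.$$
As $\mu y^k\le\tau/4$, the verification of (8) is unchanged. The regret is $\Omega(M\sqrt{yT})$. □

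## 6. Concluding Remarks

Expression (2) gives the worst-case cost of learning across the whole range from fairness to efficiency. For divisible traffic and long horizons, equilibrium is the easier objective, and knowing that the costs are affine does not improve its minimax exponent. Two questions remain open here. One is whether the bound for $\xi>0$ can be attained in polynomial time. The other is the optimal rate for combined routing with general monotone costs.

## Appendix A. Proof of Lemmas and Proposition 2

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $X_s$ be predictable vectors, let $\epsilon_s$ be adapted and conditionally $1$-sub-Gaussian, and let $V_t=V_0+\sum_{s\le t}X_sX_s^\top$ for a fixed $V_0\succ0$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t}X_s\epsilon_s\Big\|_{V_t^{-1}}^2\le\ln\frac{\det V_t}{\det V_0}+2\ln\frac1{\delta'}. \tag{11}$$

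*Proof of Lemma 1.* Let $m=(w+u)/2$. If $\iota=0$, take $v=v'=m$.

In the stated indivisible cases, flow decomposition identifies $W^t$ with the integer flows that respect the capacities and have the prescribed net supplies. The real flow $m$ has these supplies. By flow integrality, some integer flow $v$ with the same supplies satisfies $\lfloor m\rfloor\le v\le\lceil m\rceil$. The flow $v'=2m-v$ has the same properties. Both respect the integer capacities. Disjoint unions are handled one component at a time. □

*Proof of Proposition 2.* Take a directed path $x_1\to\dots\to x_6$. Traveler 1 has entry edges from $o_1$ to $x_1,x_3$ and exit edges from $x_2,x_6$ to $t_1$. Traveler 2 has entry edges from $o_2$ to $x_1,x_5$ and exit edges from $x_4,x_6$ to $t_2$. The edge $e=x_3x_4$ has capacity two, and every other edge has capacity one.

Traveler 1 can use the segment $[x_1,x_2]$, $[x_1,x_6]$ or $[x_3,x_6]$. Traveler 2 can use $[x_1,x_4]$, $[x_1,x_6]$ or $[x_5,x_6]$. The only feasible assignments are $([x_1,x_2],[x_5,x_6])$ and $([x_3,x_6],[x_1,x_4])$. They put loads 0 and 2 on $e$, respectively.

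Let $\ell_e(w)$ be $3+w$ or $1+2w$. Both give $\ell_e(2)=5$, so the algorithm's actions have the same law under the two choices. The objective of the second assignment differs between the choices by $b$, because $\ell_e(1)$ differs by one.

Give every other edge cost one at unit load, except $x_2t_1$, which only the first assignment uses. Choose its positive cost so that the objective of the first assignment lies midway between the two possible values of the second. For every sequence of actions, the two regrets then sum to $bT/2$. Hence one of them is at least $bT/4$ with probability at least $1/2$. □

*Proof of Lemma 3.* Let $x_y=(1,y)^\top$, $X_s=\sqrt{w^s}\,x_{w^s}$ and $V_0=B^{-2}(x_0x_0^\top+x_dx_d^\top)$. For $y\in[0,d]$,
$$\|x_y\|_{V_0^{-1}}^2=B^2\big((1-y/d)^2+(y/d)^2\big)\le B^2.$$
Both eigenvalues of $V_0^{-1}V_T$ are therefore at most $1+B^2dT$, and
$$\ln(\det V_T/\det V_0)\le2\ln(1+B^2dT). \tag{12}$$
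At step $t$, write $V=V_{t-1}$. The normal equations give $\hat\theta-\theta=V^{-1}(\sum_{s<t}X_s\epsilon_s-V_0\theta)$. Moreover,
$$\|V_0\theta\|_{V^{-1}}^2\le\|\theta\|_{V_0}^2=B^{-2}\big(\ell(0)^2+\ell(d)^2\big)\le2.$$
Apply (11) to each edge with $\delta'=\delta/|E|$. It follows that $\|\hat\theta-\theta\|_V\le\sqrt{2\Lambda}+\sqrt2\le\beta$. Centering the loads at $\bar w$ diagonalizes $V$, so
$$\|\hat\theta-\theta\|_V^2=n\big(\hat\ell(\bar w)-\ell(\bar w)\big)^2+S(\hat\theta_1-\theta_1)^2.$$
Both claims follow. □

*Proof of Lemma 4.* The same centering gives $\|x_y\|_{V^{-1}}^2=1/n+(y-\bar w)^2/S$. Hence
$$r(y)^2\le72\Lambda\|x_y\|_{V^{-1}}^2\le72\Lambda B^2.$$
Put $\chi_t=\|X_t\|_{V_{t-1}^{-1}}^2$, and call $t$ regular if $\chi_t\le1$. Since $\det V_t=(1+\chi_t)\det V_{t-1}$, (12) implies
$$\sum_t\min\{1,\chi_t\}\le2\sum_t\ln(1+\chi_t)\le4\Lambda.$$
The first claim follows from $w^tr^t(w^t)^2\le72\Lambda\chi_t$. For the second, there are at most $4\Lambda$ irregular steps, and each has $w^tr^t(w^t)\le9\sqrt\Lambda\,Bd$. □

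*Proof of Lemma 5.* By Lemma 3 and $\theta_1>0$, we have $g(y)=g_0+g_1(y-\bar w)$ with $0\le g_0\le2\rho_0$ and $0\le g_1\le2\rho_1$. Thus $g$ is nondecreasing, $0\le h\le r$, and $0\le g+h\le r$. This proves the claim about $Z$.

Suppose that $v\le w$. Since $2v\ge w-\iota$, every point of $(2v,2w]$ in the support of $\nu$ is at least $w$. By monotonicity,
$$D(w)-D(v)=\int_{(v,w]}g\,d\nu+\int_{(2v,2w]}h\,d\nu\le(w-v)\big(g(w)+2h(w)\big)\le3(w-v)r(w).$$
This is the claim, since $w-v\le w$.

Suppose that $v>w$. Using $-g\le h$,
$$D(w)-D(v)\le\int_{(w,v]}h\,d\nu-\int_{(2w,2v]}h\,d\nu=\int_{(w,2w]}h\,d\nu-\int_{(v,2v]}h\,d\nu.$$
The middle expression is at most $(v-w)h(w)$, and the last is at most $w\,h(w)$. Finally, $h(w)\le r(w)$. □

*Proof of Lemma 6.* Let $m_I$ be the load-weighted mean of the true costs at past loads in $I$, or $\ell(\sup I)$ if there are none. Apply (11) to every edge and cell, with $X_s=\sqrt{w^s}\,\mathbf 1\{w^s\in I\}$, $V_0=B^{-2}$ and $\delta'=\delta/(4T|E|)$. This gives
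$$\Big(\sum_{s<t}X_s\epsilon_s\Big)^2\le3\Lambda(n_I+B^{-2}).$$
If $n_I\ge B^{-2}$, then $|\hat c_I-m_I|\le\sqrt{6\Lambda/n_I}\le\beta/\sqrt{n_I}$. If $n_I<B^{-2}$, then $\rho_I=B$. Clipping ensures that the error is always at most $B$, so $|\hat c_I-m_I|\le\rho_I$ in both cases.

For $I\subseteq[y,y']$, monotonicity gives $\ell(y)\le m_I\le\ell(y')$. This proves $\underline\ell\le\ell\le\overline\ell$. It also gives
$$\underline\ell(y')\ge\hat c_I-\rho_I\ge\ell(y)-2\rho_I,\qquad\overline\ell(y)\le\hat c_I+\rho_I\le\ell(y')+2\rho_I.$$
The outer inequalities hold trivially with $B$ in place of $2\rho_I$. Taking $y=w-x$ and $y'=w+x$ proves (5). □

*Proof of Lemma 7.* Write $G=G(w,p)$ and $\sigma=\sigma_w$. We find $z\in[0,w]$ such that
$$\int_0^z\mu x^k\,dx\le G\le\int_0^z\sigma(x)\,dx. \tag{13}$$
This suffices, because then $G=2G-G\le\int_0^z(2\sigma(x)-\mu x^k)\,dx$. At most one of the two integrals defining $G$ is nonzero, so Lemma 6 gives $G\le A^+=A^-$.

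*Case $\ell(w)\ge p$.* Let $z=\sup\{x\in[0,w]:\ell(w-x)\ge p\}$. Then $G=\int_0^z(\ell(w-x)-p)\,dx$. For $x<z$, the growth condition bounds the integrand below by $\mu(z-x)^k$. This gives the left inequality in (13).

If the integrand is at most $\sigma(x)$ for all $x<z$, the right inequality follows. Otherwise, (5) gives $\underline\ell(w+x_0)>p$ for some $x_0<z$. The integrand of $A^-$ then vanishes beyond $w+z$, so
$$G\le A^-\le\int_0^z\big(p-\underline\ell(w+x)\big)_+\,dx\le\int_0^z\sigma(x)\,dx.$$
The last step uses (5) and $p\le\ell(w-x)$ for $x<z$.

*Case $\ell(w)<p$.* Let $z'=\sup\{x\in[0,d-w]:\ell(w+x)\le p\}$ and $z=\min\{z',w\}$. Then $G=\int_0^{z'}(p-\ell(w+x))\,dx$, and the left inequality in (13) follows as before.

If $z=z'$ and the integrand is at most $\sigma(x)$ for all $x<z$, we are done. Otherwise, either $z=w$, or (5) gives $\overline\ell(w-x_0)<p$ for some $x_0<z$. In both situations,
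$$G\le A^+=\int_0^z\big(\overline\ell(w-x)-p\big)_+\,dx\le\int_0^z\sigma(x)\,dx.$$
The last step uses (5) and $\ell(w+x)\le p$ for $x<z$. □

*Proof of Lemma 11.* Fix one pair and the choices on all other pairs. Let $P_0,P_1$ be the laws of the history under the two choices for this pair. Let $R_j=\mathbb E_j\sum_tJ_j^\circ(w^t)$ be the pair's expected regret. We claim that $R_0+R_1\ge e^{-5}\gamma T/4$.

We may assume $R_0\le\gamma T$. The chain rule and (8) then give
$$\mathrm{KL}(P_0\|P_1)=\mathbb E_0\sum_tw^t\phi(w^t)^2/2\le5.$$
The divergence is the same if individual Gaussian reports are observed. The Bretagnolle–Huber inequality states that $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $A$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to $A=\{J_0^\circ(w^t)\ge\gamma/2\}$. On $A^c$, (8) gives $J_1^\circ(w^t)\ge\gamma/2$. Summing over $t$ proves the claim.

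Regret is additive over the pairs. Its expectation, averaged over all $2^M$ assignments, is therefore at least $e^{-5}M\gamma T/8$. □
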